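# A Short Proof of Local Linear Convergence for Sparse Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse reduced-rank regression is usually fitted by alternating between a group lasso problem and a Procrustes problem. Qian et al. (2020) showed that, for small penalties, this algorithm converges linearly near the global minima. Their proof compares it with proximal gradient descent and then invokes the local convergence theory of Dubois et al. (2019). We give a direct proof of the full theorem. Beyond the singular value decomposition, the only result it uses is Ky Fan's maximum principle. The idea is that the two updates obey the same inequalities, so one short calculation shows that each of them contracts the optimality gap. The argument also gives an explicit range of penalties, an explicit region of convergence and a better rate, and it needs no rank assumption on the design matrix.

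## Contents

1. Introduction
2. Sparse Reduced-Rank Regression
3. Alternating Minimization
4. Convergence Analysis
5. Related Work
6. Summary and Discussion

Appendices: A. Additional Proofs; B. Connection with Subspace Iteration; C. Additional Information on the Iterates

## 1 Introduction

Population biobanks record many related traits together with a very large number of genetic variants. Sparse reduced-rank regression (SRRR; Chen, Huang, 2012) models such traits through a few latent factors built from a common subset of the variants. Qian et al. (2020) scaled this model to the UK Biobank by combining variable screening with alternating minimization. Their main theoretical result, Theorem 2 of that paper, is a local linear rate for the alternating algorithm.

Their proof bounds an iteration by a proximal gradient step on a profiled objective that contains a nuclear norm. The hard part is the linear convergence of that second algorithm. It is imported from Dubois et al. (2019), who analyze the geometry of the profiled objective and establish a proximal Polyak–Łojasiewicz inequality.

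In this paper we prove the theorem without the second algorithm, that inequality, or any derivative of the nuclear norm. There are two difficulties to address.

**Non-convexity** The objective is not jointly convex, and one block is constrained to have orthonormal columns. We use only the fact that the objective grows quadratically away from each *block* minimizer.

**Rotation** Rotating both factors leaves the objective unchanged, so the minima are in general not isolated. We rotate a minimum toward the current iterate. The interaction between the blocks is then controlled by the first discarded singular value, as one sees from a quadratic in one real variable.

### 1.1 Notation

Let $\mathbf X\in\mathbb R^{n\times p}$, $\mathbf Y\in\mathbb R^{n\times q}$ and $1\le r\le\min(p,q)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, which for matrices are the Frobenius ones. In a pair $(\mathbf U,\mathbf V)$ we always have $\mathbf U\in\mathbb R^{p\times r}$, $\mathbf V\in\mathbb R^{q\times r}$ and $\mathbf V^\top\mathbf V=\mathbf I$.

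Let $\mathbf A$ be the orthogonal projection of $\mathbf Y$ onto the column space of $\mathbf X$. Denote its singular values, padded with zeros, by $s_1\ge s_2\ge\cdots$. If $\mathbf X^\top\mathbf X$ is invertible, then $\mathbf A^\top\mathbf A=\mathbf Y^\top\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf Y$. In that case the $s_j$ are the singular values of $(\mathbf X^\top\mathbf X)^{-1/2}\mathbf X^\top\mathbf Y$, as in Qian et al. (2020).

We assume $s_r>s_{r+1}$ throughout. Their theorem is vacuous otherwise.

### 1.2 Reduced-Rank Regression Without a Penalty

The maximum principle of Fan (1949) states that, for every $q\times m$ matrix $\mathbf Z$ with orthonormal columns,

$$\|\mathbf{AZ}\|^2\le s_1^2+\cdots+s_m^2. \tag{1}$$

Put $T=s_1^2+\cdots+s_r^2$. Let $\mathbf V^\circ$ consist of the $r$ leading right singular vectors of $\mathbf A$, so that $\|\mathbf{AV}^\circ\|^2=T$. Choose $\mathbf U^\circ$ with $\mathbf{XU}^\circ=\mathbf{AV}^\circ$. This pair is the classical reduced-rank solution, and $\mathbf U^\circ\ne\mathbf 0$ because $s_r>0$.

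## 2 Sparse Reduced-Rank Regression

Let $P(\mathbf U)=\sum_{j=1}^p\|\mathbf U_{j\cdot}\|$ and $\lambda\ge0$. The SRRR objective is

$$\begin{aligned}
g(\mathbf U,\mathbf V)&=\tfrac12\|\mathbf Y-\mathbf{XUV}^\top\|^2+\lambda P(\mathbf U)\\
&=\tfrac12\|\mathbf Y\|^2+\tfrac12\|\mathbf{XU}\|^2-\langle\mathbf{XU},\mathbf{AV}\rangle+\lambda P(\mathbf U).
\end{aligned}\tag{2}$$

With $g_0=\frac12(\|\mathbf Y\|^2-T)$, completing the square gives

$$2\big(g(\mathbf U,\mathbf V)-g_0\big)=\big(T-\|\mathbf{AV}\|^2\big)+\|\mathbf{XU}-\mathbf{AV}\|^2+2\lambda P(\mathbf U). \tag{3}$$

All three terms on the right are nonnegative, the first by (1). The minimum $g^*$ of $g$ is attained: at $(\mathbf U^\circ,\mathbf V^\circ)$ if $\lambda=0$, and by compactness of the sublevel sets if $\lambda>0$. We write $\Delta=g-g^*$.

Fix any $0<\delta<(s_r-s_{r+1})/3$ and set

$$a=s_r-2\delta,\qquad b=s_{r+1}+\delta,\qquad \rho=\frac ba\in(0,1),\qquad \bar\lambda=\frac{\delta^2}{2P(\mathbf U^\circ)}.$$

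Call a pair **near-optimal** if $g(\mathbf U,\mathbf V)\le g_0+\delta^2/2$. For $\lambda<\bar\lambda$ every global minimum is near-optimal, since

$$g^*\le g(\mathbf U^\circ,\mathbf V^\circ)=g_0+\lambda P(\mathbf U^\circ)<g_0+\delta^2/2. \tag{4}$$

The columns of a near-optimal $\mathbf V$ behave much like the leading singular vectors.

**Lemma 1.** *If $(\mathbf U,\mathbf V)$ is near-optimal, then*

*(a) $\|\mathbf Av\|\ge(s_r-\delta)\|v\|$ for every $v$ in the column space of $\mathbf V$;*

*(b) $\|\mathbf Av\|\le b\|v\|$ for every $v$ with $\mathbf V^\top v=0$;*

*(c) $\langle\mathbf{XU}z,\mathbf{AV}z\rangle\ge a^2\|z\|^2$ for every $z\in\mathbb R^r$.*

The proof applies (1) with one column fewer and with one column more. See Appendix A.1.

## 3 Alternating Minimization

The algorithm alternates between a V-step and a U-step:

$$\mathbf V^k\in\operatorname*{argmin}_{\mathbf V}g(\mathbf U^k,\mathbf V),\qquad \mathbf U^{k+1}\in\operatorname*{argmin}_{\mathbf U}g(\mathbf U,\mathbf V^k).$$

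This is the indexing in the convergence analysis of Qian et al. (2020). Appendix C covers the shifted indexing of their pseudocode.

### 3.1 Growth Around a Block Minimizer

We measure changes in the two blocks by

$$d(\mathbf U,\mathbf U')=\|\mathbf X(\mathbf U-\mathbf U')\|,\qquad d(\mathbf V,\mathbf V')=a\|\mathbf V-\mathbf V'\|.$$

Both satisfy the triangle inequality. In these units the two steps obey the same bound.

**Lemma 2.** *Let $(\mathbf U,\mathbf V)$ be near-optimal.*

*(a) If $\mathbf U$ minimizes $g(\cdot,\mathbf V)$, then $g(\mathbf U',\mathbf V)\ge g(\mathbf U,\mathbf V)+\frac12d(\mathbf U,\mathbf U')^2$ for all $\mathbf U'$.*

*(b) If $\mathbf V$ minimizes $g(\mathbf U,\cdot)$, then $g(\mathbf U,\mathbf V')\ge g(\mathbf U,\mathbf V)+\frac12d(\mathbf V,\mathbf V')^2$ for all $\mathbf V'$.*

Part (a) comes from convexity and part (b) from the Procrustes formula. See Appendix A.2.

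### 3.2 Removing the Rotation

For orthogonal $\mathbf R\in\mathbb R^{r\times r}$ we have $g(\mathbf{UR},\mathbf{VR})=g(\mathbf U,\mathbf V)$. Given pairs $(\mathbf U,\mathbf V)$ and $(\mathbf U^*,\mathbf V^*)$, take a singular value decomposition (SVD) $\mathbf V^\top\mathbf V^*=\mathbf{MDN}^\top$ and rotate the second pair by $\mathbf R=\mathbf{NM}^\top$. Then $\mathbf V^\top\mathbf V^*$ becomes $\mathbf{MDM}^\top$, which is symmetric and positive semidefinite. We call two pairs with this property **aligned**.

**Lemma 3.** *If $(\mathbf U,\mathbf V)$ and $(\mathbf U^*,\mathbf V^*)$ are near-optimal and aligned, then*

$$\|\mathbf A(\mathbf V-\mathbf V^*)\|\le b\,\|\mathbf V-\mathbf V^*\|.$$

*Proof.* Let $z$ be a unit eigenvector of $\mathbf V^\top\mathbf V^*=\mathbf V^{*\top}\mathbf V$ with eigenvalue $c\ge0$. The unit vectors $v=\mathbf Vz$ and $w=\mathbf V^*z$ satisfy $c=\langle v,w\rangle\le1$ and

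$$\mathbf V^{*\top}(v-cw)=0,\qquad \mathbf V^\top(cv-w)=0.$$

Put $Q(x)=\|\mathbf Ax\|^2-b^2\|x\|^2$. Since $s_r-\delta>b$, Lemma 1 gives

$$Q(v)>0,\qquad Q(w)>0,\qquad Q(v-cw)\le0,\qquad Q(cv-w)\le0.$$

In particular $c\neq0$. The quadratic $t\mapsto Q(v-tw)$ is convex, because its leading coefficient is $Q(w)$. It is nonpositive at $t=c$ and at $t=1/c$, hence also at $t=1$. That is,

$$\|\mathbf A(\mathbf V-\mathbf V^*)z\|^2\le b^2\|(\mathbf V-\mathbf V^*)z\|^2.$$

Sum over an orthonormal basis of eigenvectors $z$. □

## 4 Convergence Analysis

Following Qian et al. (2020), we describe the region of convergence through $F_\lambda(\mathbf U)=\min_{\mathbf V}g(\mathbf U,\mathbf V)-\frac12\|\mathbf Y\|^2$. Let

$$\mathcal S(\lambda)=\{\mathbf U:F_\lambda(\mathbf U)\le(\delta^2-T)/2\}.$$

Thus $\mathbf U^k\in\mathcal S(\lambda)$ exactly when $(\mathbf U^k,\mathbf V^k)$ is near-optimal. For $\lambda<\bar\lambda$, the level is strictly above $\min F_\lambda$ by (4), so $\mathcal S(\lambda)$ is a neighborhood of the set of minimizers.

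**Theorem 1.** *Let $\mathbf X$ have any rank, and let $0\le\lambda<\bar\lambda$. Take a near-optimal pair in which one block minimizes $g$ given the other. Then minimizing over the other block multiplies $\Delta$ by at most $\rho^2$. Consequently, if $\mathbf U^k\in\mathcal S(\lambda)$, then $\mathbf U^{k+1}\in\mathcal S(\lambda)$ and*

$$\Delta(\mathbf U^{k+1},\mathbf V^{k+1})\le\left(\frac{s_{r+1}+\delta}{s_r-2\delta}\right)^4\Delta(\mathbf U^k,\mathbf V^k).$$

The proof compares the updated block with two competitors, its previous value and its value at an aligned global minimum. A weighted average of the two comparisons gives the result. The calculation is in Appendix A.3.

One choice of $\delta$ now recovers the original theorem, including the requirement that $\bar\lambda$ not depend on $\mu$.

**Theorem 2** (Qian et al., 2020, Theorem 2). *Let $\mathbf X^\top\mathbf X$ have smallest and largest eigenvalues $0<\sigma_{\min}^2\le\sigma_{\max}^2$. Some $\bar\lambda>0$ has the following property. Whenever $0\le\lambda<\bar\lambda$ and $0\le\mu<\sigma_{\min}^2(1-s_{r+1}^2/s_r^2)$, the function $F_\lambda$ has a sublevel set $\mathcal S$, with level strictly above its minimum, such that $\mathbf U^k\in\mathcal S$ implies*

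$$\Delta(\mathbf U^{k+1},\mathbf V^{k+1})\le\left(1-\min\left(\frac12,\frac{\mu}{\sigma_{\max}^2}\right)\right)\Delta(\mathbf U^k,\mathbf V^k).$$

*Proof.* Apply Theorem 1 with $\delta=(s_r-s_{r+1})/6$ and $\mathcal S=\mathcal S(\lambda)$. With $u=\sqrt{s_{r+1}/s_r}$, we have

$$\rho=\frac{1+5u^2}{4+2u^2},\qquad u-\rho=\frac{(1-u)^2(2u-1)}{4+2u^2}.$$

The first formula gives $\rho\le\frac12$ when $u\le\frac12$. The second gives $\rho\le u$ when $u\ge\frac12$. Since $\mu/\sigma_{\max}^2<1-s_{r+1}^2/s_r^2$, it follows that

$$\rho^4\le\max\left(\frac1{16},\frac{s_{r+1}^2}{s_r^2}\right)\le\max\left(\frac12,\,1-\frac{\mu}{\sigma_{\max}^2}\right).$$

The right side is the stated factor. □

## 5 Related Work

The model and its alternating algorithm are from Chen, Huang (2012). Theorem 2 is due to Qian et al. (2020), whose paper later appeared as Qian et al. (2022); we use the preprint's numbering. Their reduction, together with the analysis of Dubois et al. (2019), is the closest earlier work and the only earlier proof known to us. The use of sublevel sets, and of a small penalty as a perturbation of the unpenalized problem, comes from those papers.

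Several of our ingredients have a history in alternating minimization. Lemma 2 is a three-point property in the sense of Csiszár, Tusnády (1984). Léger, Aubin-Frankowski (2023) obtain linear rates from a strengthened form of the related five-point property, and they work with cross-differences such as (5) below. Both (2019) proves a contraction for each half-step of a convex problem and multiplies the two factors. Our weighted average plays the role of the convex combination in that proof, but it does not require a convex feasible set. Ha, Barber (2017) allow non-convex constraints while assuming joint restricted strong convexity.

The formula for the V-step goes back to Schönemann (1966). Aligning factors by a Procrustes rotation is standard in low-rank estimation; see Tu et al. (2016). The vectors $v,w$ in Lemma 3 are the principal vectors of two subspaces (Björck, Golub, 1973). Similar iterations arise in sparse principal component analysis (Journée et al., 2010), where Solari (2026) proves a local linear rate for a safeguarded method at limit points with a nondegenerate Hessian.

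## 6 Summary and Discussion

Local linear convergence for SRRR follows from quadratic growth in each block and one bound on the interaction between the blocks. With the choice of $\delta$ in Theorem 2, the result is explicit. If

$$0\le\lambda<\frac{(s_r-s_{r+1})^2}{72\,P(\mathbf U^\circ)}\qquad\text{and}\qquad g(\mathbf U^k,\mathbf V^k)\le g_0+\frac{(s_r-s_{r+1})^2}{72},$$

then every later iteration multiplies the gap by at most $\max(1/16,\,s_{r+1}^2/s_r^2)$. The condition number of $\mathbf X$ does not enter this rate. As $\delta\to0$, the factor in Theorem 1 tends to $(s_{r+1}/s_r)^4$, which Appendix B shows is optimal at $\lambda=0$.

Apart from the existence of minimizers, the contraction argument uses only that $P$ is convex, nonnegative and invariant under rotations on the right. It therefore also covers group lasso penalties with positive weights. Like the original theorem, it makes no claim about large penalties or distant starting points.

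## A Additional Proofs

### A.1 Proof of Lemma 1

By (3), near-optimality gives $\|\mathbf{AV}\|^2\ge T-\delta^2$ and $\|\mathbf{XU}-\mathbf{AV}\|\le\delta$. We may take $v$ and $z$ to be unit vectors.

(a) Complete $v$ to an orthonormal basis of the column space of $\mathbf V$, and apply (1) to the other $r-1$ vectors. This gives $\|\mathbf{AV}\|^2\le\|\mathbf Av\|^2+T-s_r^2$. Hence $\|\mathbf Av\|^2\ge s_r^2-\delta^2\ge(s_r-\delta)^2$.

(b) Append $v$ to $\mathbf V$ and apply (1). This gives $\|\mathbf{AV}\|^2+\|\mathbf Av\|^2\le T+s_{r+1}^2$. Hence $\|\mathbf Av\|^2\le s_{r+1}^2+\delta^2\le b^2$.

(c) By the Cauchy–Schwarz inequality and (a),

$$\langle\mathbf{XU}z,\mathbf{AV}z\rangle\ge\|\mathbf{AV}z\|\big(\|\mathbf{AV}z\|-\delta\big)\ge(s_r-\delta)(s_r-2\delta)\ge a^2.\qquad\square$$

### A.2 Proof of Lemma 2

(a) By (2), $g(\cdot,\mathbf V)$ is $\frac12\|\mathbf X\,\cdot\|^2$ plus a convex function. Comparing the minimizer $\mathbf U$ with $(1-t)\mathbf U+t\mathbf U'$, for $0<t<1$, therefore gives

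$$g(\mathbf U,\mathbf V)\le(1-t)\,g(\mathbf U,\mathbf V)+t\,g(\mathbf U',\mathbf V)-\tfrac12t(1-t)\,d(\mathbf U,\mathbf U')^2.$$

Rearrange, divide by $t$ and let $t\to0$.

(b) Take a thin SVD $\mathbf A^\top\mathbf{XU}=\mathbf{MDN}^\top$, and put $\hat{\mathbf V}=\mathbf{MN}^\top$ and $\mathbf G=\mathbf{NDN}^\top$. Then $\mathbf A^\top\mathbf{XU}=\hat{\mathbf V}\mathbf G$, where $\mathbf G$ is symmetric and positive semidefinite. Both $\hat{\mathbf V}$ and $\mathbf V'$ have orthonormal columns, so (2) gives

$$g(\mathbf U,\mathbf V')-g(\mathbf U,\hat{\mathbf V})=\operatorname{Tr}\big(\mathbf G(\mathbf I-\hat{\mathbf V}^\top\mathbf V')\big)=\tfrac12\operatorname{Tr}\big((\mathbf V'-\hat{\mathbf V})\mathbf G(\mathbf V'-\hat{\mathbf V})^\top\big).$$

The right side is nonnegative. Thus $\hat{\mathbf V}$ is a minimizer, and $(\mathbf U,\hat{\mathbf V})$ is near-optimal. By Lemma 1(c),

$$z^\top\mathbf Gz=\langle\mathbf{XU}z,\mathbf A\hat{\mathbf V}z\rangle\ge a^2\|z\|^2.$$

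Hence $g(\mathbf U,\mathbf V')-g(\mathbf U,\hat{\mathbf V})\ge\frac12a^2\|\mathbf V'-\hat{\mathbf V}\|^2$. Taking $\mathbf V'=\mathbf V$ shows that $\mathbf V=\hat{\mathbf V}$, which finishes the proof. □

### A.3 Proof of Theorem 1

Let $(\mathbf U,\mathbf V)$ be the given pair, and choose a global minimum $(\mathbf U^*,\mathbf V^*)$ aligned with it. This minimum is near-optimal by (4). Using $\Delta(\mathbf U^*,\mathbf V^*)=0$, the expansion (2) and Lemma 3, we get

$$\begin{aligned}
\Delta(\mathbf U^*,\mathbf V)+\Delta(\mathbf U,\mathbf V^*)-\Delta(\mathbf U,\mathbf V)&=\langle\mathbf X(\mathbf U-\mathbf U^*),\mathbf A(\mathbf V-\mathbf V^*)\rangle\\
&\le\rho\,d(\mathbf U,\mathbf U^*)\,d(\mathbf V,\mathbf V^*).
\end{aligned}\tag{5}$$

This bound and Lemma 2 are symmetric in the blocks, so we treat both steps at once. Let $y$ be the block that is already optimal, and let $x$ be the other block, with updated value $x^+$. Write $\Delta(x,y)$ for the gap, whichever block comes first.

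Lemma 2 gives $\Delta(x,y^*)-\Delta(x,y)\ge\frac12d(y,y^*)^2$. Substituting in (5),

$$\Delta(x^*,y)\le\rho\,d(x,x^*)\,d(y,y^*)-\tfrac12d(y,y^*)^2\le\tfrac12\rho^2d(x,x^*)^2. \tag{6}$$

Put $t=\rho^2$, $\alpha=d(x^+,x)$ and $\beta=d(x^+,x^*)$, so that $d(x,x^*)\le\alpha+\beta$. The update does not increase $g$, so $(x^+,y)$ is near-optimal. Apply Lemma 2 at $x^+$ with the competitors $x$ and $x^*$, using (6) for the second:

$$\Delta(x^+,y)\le\Delta(x,y)-\tfrac12\alpha^2,\qquad \Delta(x^+,y)\le\tfrac12t(\alpha+\beta)^2-\tfrac12\beta^2.$$

Averaging these with weights $t$ and $1-t$ gives

$$\Delta(x^+,y)\le t\,\Delta(x,y)-\tfrac12\big(t\alpha-(1-t)\beta\big)^2\le\rho^2\Delta(x,y).$$

This is the first claim. For the second, apply it to $(\mathbf U^k,\mathbf V^k)$ and then to $(\mathbf U^{k+1},\mathbf V^k)$. Neither step increases $g$, so all the pairs involved are near-optimal. □

## B Connection with Subspace Iteration

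At $\lambda=0$ the algorithm is subspace iteration on $\mathbf A^\top\mathbf A$, and this shows that the limiting rate is sharp. Suppose $s_{r+1}>0$. Let $v_1,v_2,\ldots$ be the right singular vectors of $\mathbf A$, and for $0<\theta<\pi/2$ put

$$\mathbf V(\theta)=(v_1,\ldots,v_{r-1},\ v_r\cos\theta+v_{r+1}\sin\theta).$$

The U-step gives $\mathbf{XU}=\mathbf{AV}(\theta)$. By (3), the gap is then $\frac12(s_r^2-s_{r+1}^2)\sin^2\theta$.

The next V-step normalizes the mutually orthogonal columns of $\mathbf A^\top\mathbf{AV}(\theta)$. It returns $\mathbf V(\theta')$ with $\tan\theta'=(s_{r+1}/s_r)^2\tan\theta$. As $\theta\to0$, a full iteration therefore multiplies the gap by a factor tending to $(s_{r+1}/s_r)^4$.

## C Additional Information on the Iterates

### C.1 Shifted indexing

Algorithm 1 of Qian et al. (2020) records its pairs after the U-step. In our notation these are $(\mathbf U^k,\mathbf V^{k-1})$ for $k\ge1$. Theorem 2 holds for them as well.

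To see this, lower the level of $\mathcal S$ halfway to $\min F_\lambda$, and let $\mathbf U^k$ lie in the smaller set. If $(\mathbf U^k,\mathbf V^{k-1})$ is near-optimal, two applications of Theorem 1 give the factor $\rho^4$. Otherwise,

$$\Delta(\mathbf U^{k+1},\mathbf V^k)\le\Delta(\mathbf U^k,\mathbf V^k)\le\tfrac12\big(g_0+\delta^2/2-g^*\big)<\tfrac12\Delta(\mathbf U^k,\mathbf V^{k-1}).$$

In both cases the factor is at most the one in Theorem 2.

### C.2 Convergence of the factors

Once $\mathbf U^k\in\mathcal S(\lambda)$, Lemma 2 applied to the next two steps gives

$$d(\mathbf U^{k+1},\mathbf U^k)^2+d(\mathbf V^{k+1},\mathbf V^k)^2\le2\Delta(\mathbf U^k,\mathbf V^k).$$

By Theorem 1, the increments are bounded by a convergent geometric series. If $\mathbf X^\top\mathbf X$ is invertible, the pairs $(\mathbf U^k,\mathbf V^k)$ therefore converge, and by continuity their limit is a global minimum.
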